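# SteinerSkip: Prox Complexity Scales with the Cube Root of the Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce SteinerSkip, a method for minimizing $f+\psi$, where $f$ is smooth and strongly convex with condition number $\kappa$, and $\psi$ is a convex function with an expensive prox. To halve the error, ProxSkip (Mishchenko et al., 2022) uses $O(\kappa)$ gradients and $O(\sqrt\kappa)$ prox evaluations. Under the same assumptions, SteinerSkip uses on average $O(\kappa^{5/6}\log^3\kappa)$ gradients and $O(\min\{\sqrt\kappa,(r\kappa\log\kappa)^{1/3}\})$ prox evaluations. Here $r$ is the effective rank of the Hessian of $f$, which the method does not need to know. The eigenvectors of the Hessian may change from point to point, and $\psi$ may be nonsmooth. The prox bound matches, up to logarithms, a lower bound that we prove for deterministic methods. We also show that such methods need $\Omega(\sqrt{\kappa/\log\kappa})$ gradients even when $r=1$. Hence skipping the prox gives a polynomial saving over every deterministic method that does not skip it, including Nesterov's.

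## 1 Introduction

Our subject is the composite problem
$$\min_{x\in\mathbb R^d} f(x)+\psi(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is convex and accessible through
$$\operatorname{prox}_{\eta\psi}(x):=\arg\min_y\left\{\eta\psi(y)+\tfrac12\|y-x\|^2\right\}.$$
We regard a prox as much more expensive than a gradient. It may be a projection onto a complicated set, a matrix decomposition, or a call to another machine. We write $\kappa:=L/\mu$, denote the solution by $x_\star$, and set $h_\star:=\nabla f(x_\star)$.

### 1.1 Skipping the prox

Proximal gradient descent (ProxGD) calls each oracle $O(\kappa\log\frac1\varepsilon)$ times. Mishchenko et al. (2022) showed that most of the prox calls can be dropped if the gradient steps are shifted by a control variate $h_t$. With stepsize $1/L$ and prox probability $1/\sqrt\kappa$, their main theorem gives
$$\mathbb E\,\Psi(x_t,h_t)\le\left(1-\tfrac1\kappa\right)^t\Psi(x_0,h_0),\qquad \Psi(x,h):=\|x-x_\star\|^2+\tfrac1{L\mu}\|h-h_\star\|^2.\tag{2}$$
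This amounts to $O(\kappa\log\frac1\varepsilon)$ gradients and $O(\sqrt\kappa\log\frac1\varepsilon)$ prox evaluations.

### 1.2 The square-root barrier

Later work allowed larger stepsizes (Condat & Richtárik, 2023), sharpened the analysis for small prox probabilities (Hu & Huang, 2023), and reduced the gradient work (Sadiev et al., 2022; Maranjyan et al., 2022). In all these results the prox count remains of order $\sqrt\kappa$.

Accelerated ProxGD attains the same count without skipping anything (Nesterov, 2013; Beck, 2017). Smaller counts are known when the expensive term has further structure, such as smoothness (Lan & Ouyang, 2022) or similarity between clients (Kovalev et al., 2022).

### 1.3 Hessian trace and effective rank

Since $\nabla f$ is Lipschitz, the Hessian exists almost everywhere. Define
$$\tau:=\operatorname*{ess\,sup}_x\ \operatorname{tr}\left(\nabla^2f(x)-\mu I\right),\qquad r:=\max\{1,\tau/L\}\in[1,d].$$
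We call $r$ the *effective rank*.

For example, $\ell_2$-regularized logistic regression with data in the unit ball has $\tau\le\frac14$. Thus $r=1$ for the usual constant $L=\frac14+\mu$.

Likewise, $f(x)=\log\sum_ie^{x_i}+\frac\mu2\|x\|^2$ has $r=1$ for $L=1+\mu$. Here the directions of high curvature depend on $x$. For $d\ge2$, any single matrix dominating all the Hessians has trace at least $d/4$.

For quadratic $f$ and $\psi=0$, a trace bound yields a cube-root gradient complexity (Liu et al., 2023). For general $f$, a trace bound saves deterministic methods at most a logarithmic factor in gradients (Theorem 3.10). We ask whether it can nevertheless save *prox evaluations*, for every $f$ and every $\psi$.

**Table 1.** Oracle calls per constant-factor reduction of the error, up to constants.

| method | # prox | # gradients |
|---|---|---|
| ProxGD | $\kappa$ | $\kappa$ |
| ProxSkip | $\sqrt\kappa$ | $\kappa$ |
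| Accelerated ProxGD | $\sqrt\kappa$ | $\sqrt\kappa$ |
| **SteinerSkip** (Theorem 3.7) | $\min\{\sqrt\kappa,(r\kappa\log\kappa)^{1/3}\}$ | $\kappa^{5/6}\log^3\kappa$ |
| **Barycenter variant** (Theorem 5.1) | $\min\{\sqrt\kappa,(r\kappa)^{1/3}\}$ | unrestricted |
| **Deterministic lower bounds** (Theorems 3.9, 3.10) | $\min\{\sqrt\kappa,(r\kappa)^{1/3}\}$ | $\sqrt{\kappa/\log\kappa}$ |

## 2 Contributions

### 2.1 SteinerSkip: below the square root

SteinerSkip alternates gradient steps, shifted by a control variate, with occasional prox evaluations. It differs from ProxSkip in how it chooses the control variate.

**Control variates from cuts.** Each prox evaluation gives a linear inequality satisfied by the ideal control variate. We collect these inequalities in a model, perturb the argument of $f$ in this model by Gaussian noise, and average the resulting dual solutions. Until the model certifies that the error has halved, each new inequality forces this average to move. Its total movement is controlled by the effect of Gaussian smoothing on $f$, and hence by $\tau$.

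**Theory.** Our prox bound is never worse than that of ProxSkip, up to a constant, and it is polynomially better when $r\le\kappa^{1/2-c}$ for a fixed $c>0$. Our gradient bound is polynomially better for every $r$. The error bound holds with probability one, and only the cost is random.

### 2.2 Lower bounds and extensions

Section 3.6 shows that the exponent $1/3$ is optimal for deterministic methods, and that they cannot reach it without skipping. Section 4 gives a consequence for communication. Section 5 replaces the trace by a log-determinant, which gives exponents below $1/3$ when the eigenvalues decay faster.

### 2.3 Relation to existing techniques

The closest works are those of Martínez-Rubio & Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026). The idea of reducing oracle complexity by querying a slowly moving center comes from them. The last two obtain the rate $\tilde O(T^{-3})$ for Euclidean-smooth functions on the $\ell_1$ ball. By duality, this corresponds to (1) with the particular nonsmooth function $f=\|\cdot\|_\infty+\frac\mu2\|\cdot\|^2$. Karmarkar et al. (2026) obtain the analogous exponent for matrix games.

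Our center is a variant of the functional Steiner point (Sellke, 2020), and our movement bound adapts an argument of Bubeck et al. (2020). The cuts are of the kind used in projective splitting (Eckstein & Svaiter, 2008). The stopping test is an accuracy certificate (Nemirovski et al., 2010). The sampling scheme borrows the binary-tree counter of Dwork et al. (2010).

What we add is a center built from an arbitrary $f$, a bound on its movement in terms of the pointwise Hessian trace, and an implementation with $o(\kappa)$ gradients. To our knowledge, the resulting prox bounds for (1) are new.

## 3 Theory

### 3.1 Assumptions

**Assumption 3.1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.2.** The function $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex, proper and closed.

A gradient call returns $f(x)$ and $\nabla f(x)$. Function values are used only in the stopping test.

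Let $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We measure the error by the convex function $\mathcal D(x):=D_f(x,x_\star)$. By (15) in Appendix A, it controls the Lyapunov function in (2):
$$\Psi(x,\nabla f(x))\le\tfrac4\mu\mathcal D(x).\tag{3}$$

### 3.2 Every prox gives a cut

Fix a point $x$, a bound $\Delta\ge\mathcal D(x)$ with $\Delta>0$, and a power of two $m$ with $1\le m\le2\sqrt\kappa$. We seek a point with error at most $\Delta/2$. Set
$$\lambda:=\mu m^2,\qquad\eta:=\frac1{\mu m},\qquad U(a):=\nabla f(a)-\nabla f(x)+\frac{a-x}\eta.$$
The ideal control variate is $u_\star:=U(x_\star)$.

**Lemma 3.3.** For any $a\in\mathbb R^d$, let $v:=a-\operatorname{prox}_{\eta\psi}(a-\eta\nabla f(a))$, and define the *cut*
$$c(u):=8\langle v,U(a)-u\rangle-\tfrac8\eta\|v\|^2.\tag{4}$$
Then $c(u_\star)\ge8\mathcal D(a)$, and $c(u)\le2\eta\|u-U(a)\|^2$ for all $u$.

The proofs of all lemmas are in Appendix B.

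### 3.3 The method

**The model.** Let $a_0:=x$ and $c_0\equiv8\Delta$, and let $c_1,c_2,\dots$ be the cuts at points $a_1,a_2,\dots$. Write $c_s(u)=\beta_s+\langle q_s,u\rangle$, so that $q_0=0$. Define
$$\rho_t(y):=\min\Big\{\sum_{s=0}^t\alpha_s\beta_s:\ \alpha\ge0,\ \sum_{s=0}^t\alpha_s=1,\ \sum_{s=0}^t\alpha_sq_s=y\Big\},$$
with $\min\emptyset=+\infty$. These functions are convex and polyhedral, and they are nonincreasing in $t$. Next, let
$$G(y):=\begin{cases}D_f(x+y,x)-\frac\mu2\|y\|^2,&m<\sqrt\kappa,\\0,&m\ge\sqrt\kappa.\end{cases}$$
In both cases $G$ is convex and $L$-smooth, $G(0)=0$, $\nabla G(0)=0$, and
$$D_f(x+y,x)\le G(y)+\tfrac\lambda2\|y\|^2.\tag{5}$$
For a perturbation $\xi\in\mathbb R^d$, put
$$F_t(y;\xi):=\rho_t(y)+G(y+\xi)+\lambda\|y\|^2,\qquad u(y;\xi):=\nabla G(y+\xi)+2\lambda y.$$

**Parameters.** We draw $\xi\sim\mathcal N(0,\sigma^2I)$ and use
$$\ell:=1+\sqrt{2\log\kappa},\qquad\sigma^2:=\frac{\ell^2\Delta}{\mu m^3},\qquad T:=1024m,\qquad J:=1+\log_2T,$$
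$$\Lambda:=2L+4\lambda,\qquad B:=\lceil4J\Lambda/\lambda\rceil,\qquad\nu:=(600J\kappa)^{-2}.$$
For $1\le t<T$, let $n_t$ be the largest power of two dividing $t$, and let $t':=t-n_t$. Set $n_0:=T$.

**Subproblems.** To *solve* a subproblem means to run accelerated ProxGD for the fixed number of steps that reduces the objective gap by the factor $\nu$ (Appendix A). Let $\tilde u_t(\xi):=u(\tilde y;\xi)$, where $\tilde y$ is obtained by solving $\min_yF_t(y;\xi)$ from $y=0$.

No subproblem calls the prox of $\psi$. The prox of $\rho_t$ is an explicit quadratic program over a simplex with $t+1$ vertices.

> **Algorithm 1: Attempt$(x,\Delta,m)$**
>
> 1. Let $\hat u_0$ be the average of $\nabla G(\xi)$ over $Bn_0$ independent samples.
> 2. For $t=1,\dots,T$:
>    - Get $a_t$ by solving $\min_a\{D_f(a,x)+\frac1{2\eta}\|a-x\|^2-\langle\hat u_{t-1},a\rangle\}$ from $a=x$. ⋄ *Gradient steps only*
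>    - Form the cut $c_t$ at $a_t$ by (4). ⋄ *One prox*
>    - If $t<T$, let $\hat u_t$ be $\hat u_{t'}$ plus the average of $\tilde u_t(\xi)-\tilde u_{t'}(\xi)$ over $Bn_t$ fresh samples. ⋄ *Update the control variate*
> 3. Get $y$ by solving $\min_yF_T(y;0)$ from $0$. Let $\alpha$ attain $\rho_T(y)$.
> 4. If $F_T(y;0)\le2\Delta$, **accept** and return $\sum_{t=0}^T\alpha_ta_t$. Otherwise **reject**.

> **Algorithm 2: SteinerSkip**
>
> Input: $L$, $\mu$, $x_0$, and a positive bound $\Delta_0\ge\mathcal D(x_0)$. For stages $k=0,1,\dots$:
>
> 1. Let $m$ be the smallest power of two with $m\ge\kappa^{1/3}$.
> 2. Run Attempt$(x_k,2^{-k}\Delta_0,m)$. If it accepts, call its output $x_{k+1}$ and end the stage.
> 3. Otherwise, double $m$ if $m<\sqrt\kappa$, and in either case return to step 2.

### 3.4 Three technical lemmas

The first lemma shows that the stopping test never accepts a bad point.

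**Lemma 3.4.** If $\alpha$ attains $\rho_t(y)<\infty$, then
$$8\,\mathcal D\Big(\sum_s\alpha_sa_s\Big)\le F_t(y;0)+2\Delta.$$
In particular, $F_t(\cdot;0)\ge-2\Delta$, and an accepted output has error at most $\Delta/2$.

Let $y_t(\xi)$ be the minimizer of $F_t(\cdot;\xi)$, let $V_t(\xi)$ be the minimum value, and let $u_t(\xi):=u(y_t(\xi);\xi)$. With the cuts held fixed, define
$$\bar u_t:=\mathbb E_\xi u_t(\xi),\qquad W_t:=\mathbb E_\xi V_t(\xi),\qquad w:=\mathbb E_\xi G(\xi),\qquad R:=\sqrt{\Delta/\eta}.$$
We call $\bar u_t$ the *center*. The quantity $W_t$ is our Lyapunov function. The next lemma says that the center must lie far from $U(a_t)$ while $W_t$ is large, and that moving the center decreases $W_t$.

**Lemma 3.5.** We have $w\le\sigma^2\tau/2$ and
$$8\Delta+w=W_0\ge W_1\ge\dots\ge W_T\ge V_T(0)\ge-2\Delta.\tag{6}$$
Moreover, for $1\le t\le T$ and $\delta_t:=W_{t-1}-W_t$,
$$W_t\le w+2\eta\|\bar u_t-U(a_t)\|^2,\tag{7}$$
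$$\|\bar u_t-\bar u_{t-1}\|\le\frac\ell\sigma\delta_t+3\sqrt{\lambda\delta_t}.\tag{8}$$

With exact expectations and exact minimization we would have $U(a_t)=\bar u_{t-1}$. The last lemma bounds the deviation from this identity.

**Lemma 3.6.** If $w\le\Delta/2$, then with probability at least $3/4$,
$$\frac1T\sum_{t=1}^T\|U(a_t)-\bar u_{t-1}\|\le\frac R3.\tag{9}$$

### 3.5 Main theorem

**Theorem 3.7.** Let Assumptions 3.1 and 3.2 hold. With probability one, every stage of SteinerSkip ends, and
$$\mathcal D(x_k)\le2^{-k}\Delta_0\qquad\text{for all }k.\tag{10}$$
The expected number of prox evaluations in each stage is
$$O\left(\min\left\{\sqrt\kappa,\ \big(r\kappa\log(2\kappa)\big)^{1/3}\right\}\right),\tag{11}$$
and the expected number of gradient calls is $O(\kappa^{5/6}\log^3(2\kappa))$. The hidden constants are absolute.

*Proof.* Lemma 3.4 gives (10) by induction, provided the stages end.

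**Acceptance.** Let $M:=\min\{\sqrt\kappa,(\ell^2r\kappa)^{1/3}\}$, and consider an attempt with $m\ge M$. Either $G=0$ or $m^3\ge\ell^2\tau/\mu$. In both cases $w\le\Delta/2$, so $\sum_t\delta_t\le11\Delta$ by (6).

Since $\ell\Delta/\sigma=mR$ and $\lambda\Delta=mR^2$, inequality (8) and Cauchy–Schwarz give
$$\frac1T\sum_{t=1}^T\|\bar u_t-\bar u_{t-1}\|\le\left(\frac{11}{1024}+\frac{3\sqrt{11}}{32}\right)R\le\frac R3.$$
On the event (9), some $t$ therefore satisfies $\|\bar u_t-U(a_t)\|\le2R/3$. For this $t$, (6) and (7) yield
$$V_T(0)\le W_t\le\tfrac12\Delta+\tfrac89\Delta\le\tfrac32\Delta.$$
The final subproblem has initial gap at most $10\Delta$. Hence $F_T(y;0)\le\frac32\Delta+10\nu\Delta\le2\Delta$. So, whatever happened earlier, the attempt accepts with probability at least $3/4$.

**Prox evaluations.** Let $m_\star<2M$ be the smallest power of two with $m_\star\ge M$. Since $\kappa^{1/3}\le M\le\sqrt\kappa$, a stage either ends earlier or reaches $m_\star$. It thus ends almost surely, and its expected prox count is at most
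$$1024\Big(m_\star+m_\star\sum_{i\ge0}2^i4^{-i}\Big)\le6144M.$$

**Gradient calls.** Both $J$ and $\log(2/\nu)$ are $O(\log(2\kappa))$, and $B=O(J\kappa/m^2)$. Since $\sum_{t<T}n_t\le JT$, an attempt draws at most $BJT$ samples. Each sample needs at most two subproblems of condition number $1+L/(2\lambda)=O(\kappa/m^2)$, and step 3 needs one more. The $T$ subproblems defining the points $a_t$ have condition number $(\kappa+m)/(1+m)=O(\kappa/m)$.

One attempt therefore costs
$$O\left(\kappa^{3/2}m^{-2}\log^3(2\kappa)+\sqrt{\kappa m}\,\log(2\kappa)\right)$$
gradients. Summing over the powers of two in $[\kappa^{1/3},2\sqrt\kappa]$ gives $O(\kappa^{5/6}\log^3(2\kappa))$. Only the largest $m$ can be repeated, and it is used at most $4/3$ times on average. ∎

### 3.6 How many prox evaluations are needed?

One ProxGD step supplies $\Delta_0$. Let $x_0^+:=\operatorname{prox}_{\psi/L}(x_0-\nabla f(x_0)/L)$. The ProxGD map is a $(1-1/\kappa)$-contraction with fixed point $x_\star$, so
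$$\tfrac1\kappa\|x_0-x_\star\|\le\|x_0-x_0^+\|\le2\|x_0-x_\star\|.$$
If $x_0^+=x_0$, we are done. Otherwise $\Delta_0:=\frac L2\kappa^2\|x_0-x_0^+\|^2$ satisfies $\mathcal D(x_0)\le\Delta_0\le2L\kappa^2\|x_0-x_\star\|^2$. Together with (3), this gives a direct comparison with (2).

**Corollary 3.8.** With this $\Delta_0$, any $\varepsilon\in(0,1)$ and $k=\lceil\log_2(8\kappa^3/\varepsilon)\rceil$, we have almost surely
$$\Psi(x_k,\nabla f(x_k))\le\varepsilon\|x_0-x_\star\|^2.$$
For $\varepsilon\le1/(2\kappa)$, the expected prox count is (11) times $\log\frac1\varepsilon$, and the expected gradient count is $O(\kappa^{5/6}\log^3(2\kappa)\log\frac1\varepsilon)$.

We now turn to lower bounds, which are proved in Appendix C. Both remain valid if the method is told $\mathcal D(0)$.

**Theorem 3.9.** Let $N\ge1$ and $\lambda>\mu$. Let $f(x)=\frac12\langle Ax,x\rangle$ on $\mathbb R^{8N}$, where $A$ is symmetric with eigenvalues $\mu$ and $\lambda$, each of multiplicity $4N$. For every deterministic method that knows $f$ and makes $N$ prox calls, there is an indicator $\psi$ of an affine subspace for which the output $\hat x$ satisfies
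$$\mathcal D(\hat x)\ge\tfrac12\exp\left(-4N\sqrt{\mu/(\lambda-\mu)}\right)\mathcal D(0).\tag{12}$$

For $\kappa>1$, take $\lambda-\mu=\min\{L-\mu,\ rL/(4N)\}$. This instance has effective rank at most $r$. Guaranteeing $\mathcal D(\hat x)\le\varepsilon\mathcal D(0)$ with $\varepsilon<\frac12$ therefore requires
$$N\ge\tfrac14\min\left\{\sqrt{\kappa-1}\,\log\tfrac1{2\varepsilon},\ (r\kappa)^{1/3}\log^{2/3}\tfrac1{2\varepsilon}\right\}.\tag{13}$$

**Theorem 3.10.** Let $n\ge3$ satisfy $4en^2\log n\le\kappa-1$. For every deterministic method that makes $n-1$ gradient calls and any number of prox calls, there is an instance on $\mathbb R^{2n}$ with $r=1$ and $\mathcal D(\hat x)\ge\frac12\mathcal D(0)>0$.

Thus, on the class $r=1$, a deterministic method that evaluates the prox once every $O(1)$ gradients needs $\Omega(\sqrt{\kappa/\log\kappa})$ prox evaluations in the worst case. SteinerSkip needs $O((\kappa\log\kappa)^{1/3})$.

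## 4 Application to Federated Learning

Suppose two machines want to minimize $f_1+f_2$. The first runs SteinerSkip with $f=f_1$. The second evaluates the prox of $\psi=f_2$ locally and exactly. A prox call is then one round, in which one vector travels each way, together with the scalar $\eta$.

**Corollary 4.1.** Let $f_1$ satisfy Assumption 3.1 with effective rank $r$, and let $f_2$ satisfy Assumption 3.2. Then the expected number of rounds needed to halve the error bound is given by (11).

No similarity between $f_1$ and $f_2$ is required. This is consistent with the $\Omega(\sqrt\kappa)$ bound of Arjevani & Shamir (2015), whose instances have large effective rank.

For $n$ clients, apply Theorem 3.7 to $f=\sum_if_i(x_i)$ with the consensus constraint. If each $f_i$ satisfies Assumption 3.1 with effective rank $r_i$, then (11) with $r=\sum_ir_i$ bounds the number of averagings of $d$-dimensional models. However, the quadratic programs then need further messages, of length independent of $d$. We do not claim a bound on the total number of rounds in that setting.

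## 5 Extensions

### 5.1 From the trace to the log-determinant

If only prox calls are counted, we can replace the center by the barycenter of a log-concave density. The following theorem is proved in Appendix D.

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold. Let $\lambda\ge\mu$, and let $\phi$ be a convex function with Lipschitz gradient such that $D_f(y,x)\le D_\phi(y,x)+\frac\lambda2\|y-x\|^2$ for all $x,y$. Put
$$\Gamma:=\operatorname*{ess\,sup}_x\ \log\det\left(I+\nabla^2\phi(x)/\lambda\right).$$
Given $x$ and $\Delta\ge\mathcal D(x)$ with $\Delta>0$, a deterministic method with unrestricted access to $f$ and $\phi$ finds a point with error at most $\Delta/2$. Its number of prox evaluations is at most
$$1+8\Gamma+864\sqrt{\lambda/\mu}.\tag{14}$$

The choice $\phi=0$, $\lambda=L$ gives $O(\sqrt\kappa)$. The choice $\phi=f-\frac\mu2\|\cdot\|^2$, $\lambda=\mu(r\kappa)^{2/3}$ gives $O((r\kappa)^{1/3})$, because $\Gamma\le\tau/\lambda$.

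**Corollary 5.2.** For $\kappa\ge2$ and unrestricted dimension, the deterministic prox complexity of reducing the error by a factor of four is:

1. $\Theta(\min\{\sqrt\kappa,(r\kappa)^{1/3}\})$ for effective rank at most $r$;
2. $\Theta_\theta(\kappa^{1/(\theta+2)})$, for fixed $\theta>1$, if the $j$-th largest eigenvalue of $\nabla^2f(x)-\mu I$ is at most $(L-\mu)j^{-\theta}$ for all $j$ and almost all $x$.

*Proof.* Part 1 follows from the two choices above and (13). For part 2, take $\phi=f-\frac\mu2\|\cdot\|^2$ and $\lambda=\mu\kappa^{2/(\theta+2)}$. Then
$$\Gamma\le\int_0^\infty\log\left(1+\tfrac L\lambda s^{-\theta}\right)ds=O_\theta\big((L/\lambda)^{1/\theta}\big)=O_\theta\big(\kappa^{1/(\theta+2)}\big).$$
The lower bound is (12) with $\lambda-\mu=(L-\mu)(4N)^{-\theta}$. ∎

### 5.2 Limitations

Our results concern oracle complexity. The constants are large, and we report no experiments. SteinerSkip stores its cuts and solves auxiliary quadratic programs, so it is much less simple than ProxSkip. It also uses more gradients than accelerated ProxGD. We do not know whether (11) can be achieved with $\tilde O(\sqrt\kappa)$ gradients. The lower bounds are proved for deterministic methods only.

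# Appendix

## A Basic Facts

**Bregman divergences.** If $g$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, then
$$\max\left\{\tfrac\mu2\|y-x\|^2,\ \tfrac1{2L}\|\nabla g(y)-\nabla g(x)\|^2\right\}\le D_g(y,x)\le\tfrac L2\|y-x\|^2.\tag{15}$$
If $\mu>0$, then also $2\mu(g-\min g)\le\|\nabla g\|^2\le2L(g-\min g)$.

**Accelerated ProxGD** (Beck, 2017, Theorem 10.42). Let $P$ be the sum of a proper closed convex function and a smooth $\mu'$-strongly convex function with condition number $Q$. After $j$ steps, each using one gradient,
$$P(y_j)-\min P\le\left(1-Q^{-1/2}\right)^j\left(P(y_0)-\min P+\tfrac{\mu'}2\|y_0-y_\star\|^2\right).$$
The last bracket is at most twice the initial gap. So $\lceil\sqrt Q\log(2/\nu)\rceil$ steps reduce the gap by the factor $\nu$.

**Gaussian facts.** Let $\xi\sim\mathcal N(0,\sigma^2I)$, and let $g$ be locally Lipschitz with a polynomially bounded gradient. Integration by parts and the Poincaré inequality give
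$$\mathbb E[\xi g(\xi)]=\sigma^2\,\mathbb E\nabla g(\xi),\qquad\operatorname{Var}g(\xi)\le\sigma^2\,\mathbb E\|\nabla g(\xi)\|^2.\tag{16}$$
For $\zeta\sim\mathcal N(0,1)$ and $b\ge0$,
$$\mathbb E(\zeta-b)_+^2=\frac1{\sqrt{2\pi}}\int_0^\infty s^2e^{-(s+b)^2/2}\,ds\le\tfrac12e^{-b^2/2}.\tag{17}$$

**Grünbaum's inequality** (see Lovász & Vempala, 2007). Under a log-concave probability density, every halfspace containing the barycenter has mass at least $1/e$.

## B Analysis of SteinerSkip

### B.1 Proof of Lemma 3.3

We have $v/\eta-\nabla f(a)\in\partial\psi(a-v)$ and $-h_\star\in\partial\psi(x_\star)$. Monotonicity of $\partial\psi$ gives
$$\begin{aligned}0&\le\left\langle\tfrac v\eta-(\nabla f(a)-h_\star),\ a-x_\star-v\right\rangle\\&=\langle v,U(a)-u_\star\rangle-\tfrac1\eta\|v\|^2-\langle\nabla f(a)-h_\star,a-x_\star\rangle.\end{aligned}$$
The last inner product equals $\mathcal D(a)+D_f(x_\star,a)\ge\mathcal D(a)$, which proves the first claim. The second follows from $\langle v,z\rangle-\frac1\eta\|v\|^2\le\frac\eta4\|z\|^2$. ∎

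### B.2 Proof of Lemma 3.4

The three-point identity gives
$$0\le D_f(x+y,x_\star)=D_f(x+y,x)+\mathcal D(x)-\langle h_\star-\nabla f(x),y\rangle.$$
Since $1/\eta=\sqrt{\lambda\mu}$, we also have
$$\tfrac1\eta\langle x_\star-x,y\rangle\le\tfrac\lambda2\|y\|^2+\tfrac\mu2\|x-x_\star\|^2\le\tfrac\lambda2\|y\|^2+\mathcal D(x).$$
Combining these inequalities with (5), we get
$$\langle u_\star,y\rangle\le G(y)+\lambda\|y\|^2+2\Delta.$$
Now $8\mathcal D(a_s)\le c_s(u_\star)$ for every $s$, by Lemma 3.3 for $s\ge1$ and by $\mathcal D(x)\le\Delta$ for $s=0$. Convexity of $\mathcal D$ gives
$$8\,\mathcal D\Big(\sum_s\alpha_sa_s\Big)\le\sum_s\alpha_sc_s(u_\star)=\rho_t(y)+\langle u_\star,y\rangle\le F_t(y;0)+2\Delta.\qquad∎$$

### B.3 Proof of Lemma 3.5

**STEP 1 (The value function).** Since $F_t$ is jointly convex, $V_t$ is convex. At each $\xi$, it is touched from above by the $L$-smooth function $F_t(y_t(\xi);\cdot)$. Hence $V_t$ is $L$-smooth, with
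$$\nabla V_t(\xi)=\nabla G(y_t(\xi)+\xi).$$
We have $V_0=8\Delta+G$ and $V_t\le V_{t-1}$. Jensen's inequality and Lemma 3.4 then give (6).

By (16), for $s>0$,
$$\tfrac{d}{ds}\mathbb EG(s\xi)=\mathbb E\langle\nabla G(s\xi),\xi\rangle=s\sigma^2\,\mathbb E\operatorname{tr}\nabla^2G(s\xi)\le s\sigma^2\tau.$$
Integrating over $[0,1]$ gives $w\le\sigma^2\tau/2$.

**STEP 2 (Optimality conditions).** Fix $\xi$ and write $y_t=y_t(\xi)$, $u_t=u_t(\xi)$. Optimality means that $-u_t\in\partial\rho_t(y_t)$. For $s\le t$ it follows that $\beta_s\ge\rho_t(q_s)\ge\rho_t(y_t)-\langle u_t,q_s-y_t\rangle$, that is,
$$c_s(u_t)\ge\rho_t(y_t)+\langle u_t,y_t\rangle.\tag{18}$$
Convexity of $G$ gives $\langle u_t,y_t\rangle\ge G(y_t+\xi)-G(\xi)+2\lambda\|y_t\|^2$. Therefore $c_t(u_t(\xi))\ge V_t(\xi)-G(\xi)$.

Since $c_t$ is affine, averaging over $\xi$ gives $c_t(\bar u_t)\ge W_t-w$. Lemma 3.3 now yields (7).

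**STEP 3 (Stability).** The same subgradient inequality and (15) show that, for every $y$,
$$\begin{aligned}F_t(y;\xi)-V_t(\xi)&\ge\tfrac1{2L}\|\nabla G(y+\xi)-\nabla G(y_t+\xi)\|^2+\lambda\|y-y_t\|^2\\&\ge\tfrac1\Lambda\|u(y;\xi)-u_t(\xi)\|^2.\end{aligned}\tag{19}$$
The second line is Cauchy–Schwarz. For $s\le t$ we have $F_t(y_s(\xi);\xi)\le V_s(\xi)$, so
$$\|u_s(\xi)-u_t(\xi)\|^2\le\Lambda\big(V_s(\xi)-V_t(\xi)\big).\tag{20}$$
Let $g:=V_{t-1}-V_t\ge0$, so that $\mathbb Eg=\delta_t$. The first line of (19) at $y=y_{t-1}(\xi)$ gives
$$\|\nabla g\|^2\le2Lg,\qquad\lambda\|y_t-y_{t-1}\|^2\le g.$$

**STEP 4 (Movement of the center).** We have
$$\bar u_{t-1}-\bar u_t=\mathbb E\nabla g+2\lambda\,\mathbb E[y_{t-1}-y_t].$$
By Step 3, the second term has norm at most $2\sqrt{\lambda\delta_t}$.

For the first term, the Poincaré inequality gives $\mathbb Eg^2\le\delta_t^2+2L\sigma^2\delta_t$. Take a unit vector $z$, and set $\zeta:=\langle z,\xi\rangle/\sigma$ and $b:=\sqrt{2\log\kappa}$. Using $g\ge0$, (16), (17) and Cauchy–Schwarz,
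$$\begin{aligned}\sigma\langle z,\mathbb E\nabla g\rangle=\mathbb E[\zeta g]&\le b\delta_t+\mathbb E[(\zeta-b)_+g]\\&\le b\delta_t+\frac{\delta_t+\sigma\sqrt{2L\delta_t}}{\sqrt{2\kappa}}\le\ell\delta_t+\sigma\sqrt{\mu\delta_t}.\end{aligned}$$
Maximizing over $z$ and using $\mu\le\lambda$ proves (8). ∎

### B.4 Proof of Lemma 3.6

For random vectors $X_0,\dots,X_{T-1}$, define the norm
$$\|X\|_{\rm av}:=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|X_t\|^2\Big)^{1/2}.$$
Let $S:=\sqrt{11\Lambda\Delta}$. Since $m\le2\sqrt\kappa$, we have $\Lambda\le18L$, and so $S\le15\sqrt\kappa R$.

By (6), $W_0-W_t\le11\Delta$. By (15), $\mathbb E_\xi\|u_0(\xi)\|^2=\mathbb E_\xi\|\nabla G(\xi)\|^2\le2Lw\le\Lambda\Delta$. Together with (20), these bounds give $\|\bar u_t\|\le2S$ for all $t$.

**STEP 1 (Sampling error).** For $1\le s<T$, let $\varepsilon_s$ be the average of $u_s(\xi)-u_{s'}(\xi)$ over batch $s$, minus $\bar u_s-\bar u_{s'}$. Let $\varepsilon_0:=\hat u_0-\bar u_0$.

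The cuts $c_0,\dots,c_s$ are determined before batch $s$ is drawn. Hence the $\varepsilon_s$ are martingale differences, and by (20),
$$n_s\,\mathbb E\|\varepsilon_s\|^2\le\frac\Lambda B\,\mathbb E[W_{s'}-W_s]\quad(s\ge1),\qquad n_0\,\mathbb E\|\varepsilon_0\|^2\le\frac{\Lambda\Delta}B.$$
Let $X_t$ be the sum of $\varepsilon_s$ over the chain $s=t,t',t'',\dots,0$. We use three properties of binary expansions:

- Each chain has at most $J$ members.
- An index $s$ belongs to exactly $n_s$ chains, namely those of $t\in[s,s+n_s)$.
- For $s\ge1$, the number $n_s$ takes $J-1$ values, and the intervals $(s',s]$ with a common value of $n_s$ are disjoint.

By the last property, $\sum_{s\ge1}(W_{s'}-W_s)\le11(J-1)\Delta$. Orthogonality of martingale differences then gives
$$\|X\|_{\rm av}^2=\frac1T\sum_sn_s\,\mathbb E\|\varepsilon_s\|^2\le\frac{11J\Lambda\Delta}{BT}\le\frac{11}{4096}R^2\le\left(\frac R{18}\right)^2.$$

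**STEP 2 (Inexact model problems).** Since $F_s(0;\xi)\le V_0(\xi)$, inequality (19) gives
$$\mathbb E_\xi\|\tilde u_s(\xi)-u_s(\xi)\|^2\le\Lambda\nu(W_0-W_s)\le\nu S^2.$$
The vector $\hat u_t-\bar u_t-X_t$ is a signed sum of at most $2J$ batch averages of such errors. By Minkowski's inequality,
$$\|\hat u-\bar u\|_{\rm av}\le\frac R{18}+2J\sqrt\nu\,S\le\frac R{18}+\frac R{20}\le\frac R9.$$

**STEP 3 (Inexact gradient phases).** The objective defining $a_{t+1}$ has condition number at most $\kappa$. Its gradient is $U(a)-\hat u_t$, which equals $-\hat u_t$ at the starting point. So $Y_t:=U(a_{t+1})-\hat u_t$ satisfies $\|Y_t\|^2\le\kappa\nu\|\hat u_t\|^2$. Consequently,
$$\|Y\|_{\rm av}\le\sqrt{\kappa\nu}\left(2S+\frac R9\right)\le\frac{31}{600}R\le\frac R{18}.$$

**STEP 4 (Markov's inequality).** Steps 2 and 3 show that $\frac1T\sum_{t=1}^T\|U(a_t)-\bar u_{t-1}\|^2$ has expectation at most $R^2/36$. With probability at least $3/4$, it is at most $R^2/9$. This implies (9) by Cauchy–Schwarz. ∎

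## C Analysis of the Lower Bounds

### C.1 Proof of Theorem 3.9

We adapt the alternating chain of Arjevani & Shamir (2015) and Woodworth & Srebro (2016), keeping $f$ fixed.

**STEP 1 (The instance).** Let $n:=2N$. For orthonormal $\mu$-eigenvectors $y_1,\dots,y_n$ and orthonormal $\lambda$-eigenvectors $z_1,\dots,z_n$ of $A$, put $e_i^\pm:=(y_i\pm z_i)/\sqrt2$. Let $\psi$ be the indicator of the set defined by
$$\langle e_1^+,x\rangle=1,\qquad\langle e_i^+-e_{i-1}^-,x\rangle=0\quad(2\le i\le n).$$
The normals of these constraints are orthogonal, so the projection corrects each constraint separately.

**STEP 2 (Resisting oracle).** When query $t$ arrives, choose $y_t,z_t$ orthogonal to the first $t$ queries and to the vectors already chosen. After seeing $\hat x$, choose the remaining vectors orthogonal to $\hat x$, to all queries, and to the vectors already chosen. Each choice involves at most $3N$ linear conditions in a space of dimension $4N$, so it is possible.

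Query $t$ satisfies all constraints with index $i>t$. Its projection therefore depends only on vectors of index at most $t$. So all answers are consistent with the final $\psi$.

**STEP 3 (The solution).** The span of the $y_i,z_i$ is $A$-invariant and contains the constraint normals, so it contains $x_\star$. Parametrize its feasible points by $s_0=1$ and $s_i=\langle e_i^-,x\rangle$. Then
$$f(x)=\sum_{i=1}^nE_i,\qquad E_i:=\tfrac\mu4(s_{i-1}+s_i)^2+\tfrac\lambda4(s_{i-1}-s_i)^2.$$
Define $\vartheta>0$ by $\cosh\vartheta=\frac{\lambda+\mu}{\lambda-\mu}$. The stationarity equations are $s_{i-1}+s_{i+1}=2s_i\cosh\vartheta$ for $1\le i<n$, and $s_{n-1}=s_n\cosh\vartheta$. Their solution is
$$s_i=\frac{\cosh((n-i)\vartheta)}{\cosh(n\vartheta)}.$$
Since $\mu\cosh^2\frac\vartheta2=\lambda\sinh^2\frac\vartheta2$, the values $E_i$ at $x_\star$ are proportional to $\cosh((2n-2i+1)\vartheta)$.

We have $\mathcal D(x)=f(x-x_\star)$, and $\hat x$ is orthogonal to $y_i,z_i$ for $i>N$. Hence
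$$\frac{\mathcal D(\hat x)}{\mathcal D(0)}\ge\frac{\sum_{i>N}E_i}{\sum_iE_i}=\frac{\sinh(2N\vartheta)}{\sinh(4N\vartheta)}\ge\tfrac12e^{-2N\vartheta}.$$
Finally, $\vartheta\le2\sinh\frac\vartheta2=2\sqrt{\mu/(\lambda-\mu)}$. ∎

### C.2 Proof of Theorem 3.10

We use a locally smoothed maximum of linear functions, as in Guzmán & Nemirovski (2015). Our smoothing is chosen to have a small trace.

**STEP 1 (Smoothing).** Let $b:=\log n>1$ and $\gamma:=1/(4\mu n^2)$. Define
$$\chi(s):=\frac\gamma{b+1}\left(1+\frac s\gamma\right)_+^{b+1},\qquad g(z):=\min_{s\in\mathbb R}\Big\{s+\sum_{i=1}^n\chi(z_i-s)\Big\}.$$
The function $g$ is convex. The minimizer $s$ is the unique solution of $\sum_i\pi_i=1$, where $\pi_i:=\chi'(z_i-s)$.

Since $\pi_i\le1$, we have $s\ge\max_iz_i$. Comparing with the trial value $\max_iz_i+\gamma$ gives
$$\max_iz_i\le g(z)\le\max_iz_i+\gamma.$$
By the implicit function theorem, $g$ is twice continuously differentiable, with $\nabla g=\pi$ and $\nabla^2g\preceq\operatorname{diag}(\chi''(z_i-s))$. Therefore
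$$\operatorname{tr}\nabla^2g\le\frac b\gamma\sum_i\pi_i^{1-1/b}\le\frac b\gamma n^{1/b}=4e\mu n^2\log n\le L-\mu.$$
Coordinates with $z_i\le\max_jz_j-\gamma$ have $\pi_i=0$, and they affect neither $g(z)$ nor $\nabla g(z)$.

**STEP 2 (Resisting oracle).** For orthonormal $e_1,\dots,e_n\in\mathbb R^{2n}$, take $\psi=0$ and
$$f(x):=g\big((\langle e_i,x\rangle-i\gamma)_{i=1}^n\big)+\tfrac\mu2\|x\|^2.$$
By Step 1, Assumption 3.1 holds with $r=1$.

Treat $\hat x$ as query number $n$. At query $t$, choose $e_t$ orthogonal to the first $t$ queries and to $e_1,\dots,e_{t-1}$. At this query the arguments of $g$ satisfy $z_t=-t\gamma$ and $z_i\le z_t-\gamma$ for $i>t$. So the answer does not depend on the later vectors.

**STEP 3 (The gap).** We have $f(\hat x)\ge-n\gamma$ and $f(0)\le0$. Also,
$$f(x_\star)\le f\Big(-\frac1{\mu n}\sum_ie_i\Big)\le-\frac1{2\mu n}=-2n\gamma.$$
Here $\mathcal D=f-f(x_\star)$, so $\mathcal D(\hat x)\ge-\frac12f(x_\star)\ge\frac12\mathcal D(0)$. Finally, $\mathcal D(0)>0$ because $\nabla f(0)=e_1$. ∎

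## D Analysis of the Barycenter Variant

We prove Theorem 5.1. The method is a center-of-gravity method with soft cuts, related to the weighted centroids of Bubeck et al. (2020).

Set $m:=\sqrt{\lambda/\mu}$, which need not be an integer here, and $G(y):=D_\phi(x+y,x)$. Define $\eta$, $U$, $R$, $\rho_t$ and $F_t$ as before. Inequality (5) holds, so the proofs of Lemma 3.3, Lemma 3.4 and (18) apply unchanged.

Let $\omega:=G+\lambda\|\cdot\|^2$. Its conjugate $\omega^*$ is nonnegative and $\frac1{2\lambda}$-smooth. In this proof we use
$$\sigma:=R/3,\qquad b:=2\lambda/\sigma^2=18m/\Delta,\qquad T:=\lfloor8\Gamma+864m\rfloor+1.$$

**STEP 1 (The method).** Start from $p_0(u):=(2\pi\sigma^2)^{-d/2}e^{-b\omega^*(u)}$. For $t=1,\dots,T$, let $z_t$ be the barycenter of $p_{t-1}$, and form the cut at $a_t:=U^{-1}(z_t)$. The inverse exists because $U$ is the gradient of a smooth, strongly convex function.

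Let $v_t$ be the vector in (4). If $v_t=0$, then $a_t=x_\star$ and we stop. Otherwise set
$$e_t:=\frac{v_t}{\|v_t\|},\qquad l_t(u):=\left(1+\frac{\langle e_t,u-z_t\rangle}\sigma\right)_+,\qquad p_t:=p_{t-1}e^{-l_t}.$$
At the end, let $y$ minimize $F_T(\cdot;0)$, and return $\sum_t\alpha_ta_t$, where $\alpha$ attains $\rho_T(y)$. By Lemma 3.4, it suffices to show that $F_T(y;0)\le2\Delta$.

**STEP 2 (Upper bound on the mass).** Let $Z_t:=\int p_t$. In $Z_0$, make the bi-Lipschitz substitution $u=\nabla\omega(z)$. Its Jacobian is at most $(2\lambda)^de^\Gamma$ almost everywhere, and $\omega^*(\nabla\omega(z))=D_\omega(0,z)\ge\lambda\|z\|^2$. Thus
$$Z_0\le e^\Gamma(2\lambda)^d(2\pi\sigma^2)^{-d/2}\int e^{-2\lambda^2\|z\|^2/\sigma^2}dz=e^\Gamma.$$
Each $p_t$ is log-concave, and $l_t\ge1$ on a halfspace containing $z_t$. Grünbaum's inequality gives
$$Z_t\le\left(1-\tfrac1e\left(1-\tfrac1e\right)\right)Z_{t-1}\le e^{-1/4}Z_{t-1}.$$
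Hence $\log Z_T\le\Gamma-T/4$.

**STEP 3 (Lower bound on the mass).** Suppose that $F_T(y;0)>2\Delta$, and let $u:=\nabla\omega(y)$. By (18) with $\xi=0$,
$$c_t(u)\ge F_T(y;0)+\omega^*(u)\qquad(0\le t\le T).$$
For $t=0$ this gives $\omega^*(u)\le6\Delta$. For $t\ge1$ it gives
$$\langle v_t,z_t-u\rangle\ge\tfrac\Delta4+\tfrac1\eta\|v_t\|^2\ge R\|v_t\|=3\sigma\|v_t\|.$$
So, for $\zeta\sim\mathcal N(0,I)$,
$$l_t(u+\sigma\zeta)\le(\langle e_t,\zeta\rangle-2)_+\le\tfrac18\langle e_t,\zeta\rangle^2.$$
Smoothness of $\omega^*$ gives $b\,\mathbb E\,\omega^*(u+\sigma\zeta)\le b\omega^*(u)+d/2$. By Jensen's inequality,
$$\begin{aligned}\log Z_T&=\log\mathbb E\exp\Big(\tfrac12\|\zeta\|^2-b\omega^*(u+\sigma\zeta)-\sum_tl_t(u+\sigma\zeta)\Big)\\&\ge-6b\Delta-\tfrac T8=-108m-\tfrac T8.\end{aligned}$$
Together with Step 2, this gives $T\le8\Gamma+864m$, which contradicts the choice of $T$. ∎
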